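# Sample Size Lower Bounds for Arbitrary Scenario Selection in Uncertain Problems With Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—At fixed confidence, $O((n_\theta/\epsilon)\ln(1/\epsilon))$ random scenarios suffice to solve with accuracy $\epsilon$ a design problem with $n_\theta$ variables and polynomial constraints of fixed complexity. For convex optimization the logarithm is not needed. We ask whether it can be removed in general by choosing the scenarios carefully. The first contribution is a family of nonconvex problems, with two uniformly distributed parameters and piecewise quadratic constraints independent of $\epsilon$, for which every scenario set needs $\Omega((n_\theta/\epsilon)\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ points as $\epsilon\to0$. Secondly, for evenly spread sets, which include the standard quasi-Monte Carlo constructions, we remove the double logarithm and match the random bound. The first result follows from a geometric theorem: any $N$ points in the unit square miss a region between two conjugate hyperbolas whose area in the square is $\Omega(\ln N/(N\ln\ln N))$.**

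***Index Terms*—Epsilon-nets, probabilistic robustness, quasi-Monte Carlo methods, randomized algorithms, scenario approach.**

## I. Introduction

Many robust design problems have the semi-infinite form

$$\min_{\theta\in\Theta}J(\theta)\ \text{ subject to } g(\theta,w)=0\ \text{ for all } w\in\mathcal W, \tag{1}$$

where $\Theta\subseteq\mathbb R^{n_\theta}$, and $g(\theta,w)\in\{0,1\}$ equals one when the design $\theta$ fails for the uncertainty $w$. A scenario strategy replaces $\mathcal W$ with a finite subset and accepts a probability of violation $\epsilon$, see [22], [23].

Alamo, Tempo and Camacho [1] proved two bounds for independent random scenarios. At fixed confidence, order $n_\theta/\epsilon$ scenarios suffice for convex optimization with a unique optimum, see also [3], [5]. For Boolean expressions in a fixed number of polynomials of fixed degree, order $(n_\theta/\epsilon)\ln(1/\epsilon)$ scenarios suffice. Later nonconvex results such as [6] certify a solution after it has been computed.

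For independent samples the logarithm is unavoidable, because random points leave gaps. In control design, however, the distribution is usually known and is often uniform on a box, as in the aircraft example of [1]. The designer may then use a grid, a quasi-Monte Carlo set [10], [16], or scenarios computed from the constraints themselves. Thus the logarithm could be the price of randomization rather than of nonconvexity. Two examples frame this question.

### A. Example 1: One Uncertain Parameter

Let $w$ be uniform on $[0,1]$, and let $g$ be a fixed Boolean expression in polynomial inequalities in $(\theta,w)$. Every violation set is a union of at most $\kappa$ intervals, where $\kappa$ depends only on $g$. If its measure exceeds $\epsilon$, it meets the uniform grid with $\lceil\kappa/\epsilon\rceil+1$ points. Hence a grid removes the logarithm for every such problem, convex or not. ■

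### B. Example 2: Two Uncertain Parameters

Let $w=(x,y)$ be uniform on the unit square. We call the affine forms

$$L_1=y-\tfrac12-s_1-t_1(x-\tfrac12),\qquad L_2=x-\tfrac12-s_2-t_2(y-\tfrac12)$$

an *admissible pair* if $s_1,t_1,s_2,t_2\in[-1/4,1/4]$. Consider the problem of maximizing $\gamma\in[0,1]$ over admissible pairs, subject to

$$|L_1(w)L_2(w)|\ge\gamma. \tag{2}$$

There are five decision variables, and the constraint is quadratic in both $\theta$ and $w$. The violation set lies between two conjugate hyperbolas. ■

The main contribution of this paper is to show that, for Example 2, no choice of scenarios improves on the order of the bound in [1] by more than a factor $\ln\ln(1/\epsilon)$. Standard quasi-Monte Carlo sets do not improve on it at all. Both statements extend to arbitrarily many decision variables.

A set that meets every violation set of probability larger than $\epsilon$ is called an $\epsilon$-net [9]. Superlinear lower bounds for $\epsilon$-nets are known for abstract families [13] and for geometric ones [2], [11], [14], [18]. These results use specially constructed discrete measures that change with $\epsilon$.

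For Lebesgue measure much less is known. The Danzer–Rogers problem asks whether $O(1/\epsilon)$ points can meet all convex subsets of the square of area $\epsilon$, or equivalently all ellipses, see [20], [21]. The closest earlier result is due to Pach and Tardos [17]. They obtained the order $(1/\epsilon)\ln(1/\epsilon)$ for quasi-rectangles, a family with infinitely many degrees of freedom. To our knowledge, ours is the first superlinear lower bound under Lebesgue measure for a semialgebraic family of fixed complexity.

## II. Scenario Strategies and Sample Size Bounds

Distances are measured in the maximum norm, and $\#$ denotes cardinality. We write $A\lesssim A'$ if $A\le CA'$ for an absolute constant $C$. Dyadic numbers are integer powers of two, and dyadic intervals and squares are half-open.

### A. The Scenario Problem and the Known Upper Bound

The probability of violation is $E_g(\theta):=\Pr_{\mathcal W}\{w:g(\theta,w)=1\}$. A finite set $S\subset\mathcal W$ defines the scenario problem

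$$\min_{\theta\in\Theta}J(\theta)\ \text{ subject to } g(\theta,w)=0\ \text{ for all } w\in S. \tag{3}$$

The following result is recalled only for comparison.

*Theorem 1 ([1, Theorem 8]):* Suppose that, for each $w$, $g(\cdot,w)$ is a Boolean expression in $k$ polynomials of degree at most $\alpha$. Let $\epsilon\in(0,0.14)$ and $\delta\in(0,1)$. If $S$ consists of

$$N\ge\frac{4.1}{\epsilon}\left(\ln\frac{21.64}{\delta}+4.39\,n_\theta\log_2\frac{8e\alpha k}{\epsilon}\right)$$

independent samples, then with probability at least $1-\delta$ every feasible solution of (3) satisfies $E_g(\theta)\le\epsilon$.

### B. The Lower Bound

*Definition 1 (Problem $\mathcal P_q$):* Let $q\ge1$ be an integer, and let $w$ be uniform on $\mathcal W=[0,1)^2$. Divide $\mathcal W$ into $q^2$ equal square cells. Cell $i$ has its own admissible pair and its own $\gamma_i\in[0,1]$. For $w$ in cell $i$, set $g(\theta,w)=0$ if and only if (2) holds for these variables, with $(x,y)$ the fractional parts of the coordinates of $qw$. The cost is $J=-\sum_i\gamma_i$.

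Here $\Theta$ is a box, $J$ is linear and $n_\theta=5q^2$. Problem $\mathcal P_1$ is Example 2. Problem (3) is always feasible and attains its minimum, and Theorem 1 applies with $\alpha=k=2$.

*Definition 2 (Spread Set):* A set of $N$ points is *$m$-spread* if every axis-parallel square of side $N^{-1/2}$ contains at most $m$ of them.

Square grids and initial segments of the two-dimensional Halton and Sobol' sequences are $m$-spread with $m$ independent of $N$. So are nets of fixed base and quality parameter. This follows by counting points in elementary boxes with sides comparable to $N^{-1/2}$, see [16].

*Theorem 2:* There are absolute constants $c,\epsilon_0>0$ such that the following holds for every $q\ge1$, every $\epsilon\le\epsilon_0$ and every finite $S\subset\mathcal W$. If some optimal solution of (3) for $\mathcal P_q$ satisfies $E_g(\theta)\le\epsilon$, then

$$\#S\ge c\,\frac{n_\theta}{\epsilon}\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

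If, in addition, $S$ is $m$-spread and $\epsilon\le\epsilon_0(m)$, then

$$\#S\ge c(m)\,\frac{n_\theta}{\epsilon}\ln\frac1\epsilon,$$

where $c(m),\epsilon_0(m)>0$ depend only on $m$.

Since $S$ is arbitrary, the first bound covers deterministic, importance-sampled and adaptively generated scenarios. The theorem rests on two geometric results.

*Theorem 3:* There is an absolute constant $c_1>0$ such that, for every $N\ge16$ and every set $P\subset[0,1]^2$ of at most $N$ points, some admissible pair satisfies

$$|L_1(p)L_2(p)|\ge\frac{c_1}{N\ln\ln N}\quad\text{for all }p\in P.$$

*Theorem 4:* Let $N\ge1$ and $P\subset[0,1]^2$. Suppose that every axis-parallel square of side $N^{-1/2}$ contains at most $m$ points of $P$. Then some admissible pair satisfies $|L_1(p)L_2(p)|\ge c_2(m)/N$ for all $p\in P$, where $c_2(m)>0$ depends only on $m$.

A grid shows that neither bound can exceed the order $1/N$. A random pair and a union bound give only the order $1/(N\ln N)$, which yields no logarithmic factor in Theorem 2. For lattices, bounds like that of Theorem 4 go back to Davenport [8].

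*Proof of Theorem 2:* For an admissible pair, the set where $|L_1|,|L_2|\le1/8$ lies in $[0,1]^2$, and the Jacobian of $(L_1,L_2)$ has absolute value at most $17/16$. Hence, for $\gamma\le1/512$,

$$\operatorname{area}\{w\in[0,1]^2:|L_1L_2|<\gamma\}\ge\frac{64}{17}\,\gamma\left(1+\ln\frac1{64\gamma}\right)\ge\gamma\ln\frac1\gamma. \tag{4}$$

Let $N=\#S$ and $M=\max\{16,\lceil2N/q^2\rceil\}$. At least half of the cells contain at most $M$ scenarios. Problem (3) decouples, so every optimal solution maximizes each $\gamma_i$ separately. By Theorem 3, these cells have $\gamma_i\ge\gamma:=c_1/(M\ln\ln M)$. We may decrease $c_1$ so that $\gamma\le1/512$.

By (4), $\epsilon\ge\frac12\gamma\ln(1/\gamma)$. Thus $\gamma\le2\epsilon$, and then $\gamma\le2\epsilon/\ln(1/(2\epsilon))$. Therefore

$$M\ln\ln M\ge\frac{c_1}{2\epsilon}\ln\frac1{2\epsilon}.$$

For small $\epsilon$ this forces $M>16$, so $M\le4N/q^2$. Either $M\ge\epsilon^{-2}$ or $\ln\ln M\le2\ln\ln(1/\epsilon)$, and the first claim follows in both cases.

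If $S$ is $m$-spread, each rescaled cell satisfies the assumption of Theorem 4 with $M$ in place of $N$. The same argument with $\gamma=c_2(m)/M$ proves the second claim. ■

## III. Some Results on Strips and Clusters

A line $\lambda(x)=s+tx$ is identified with $(s,t)\in\mathbb R^2$. We write $\lambda+u$ for its vertical shift by $u$, and $\mathcal L=\mathbb R\times[-1,1]$. The residual of a point $p=(x_p,y_p)$ is $z_p(\lambda)=y_p-\lambda(x_p)$. For a function $f$ of a line and a finite set $Z$, define

$$U_rf(\lambda)=\frac1{2r}\int_{-r}^rf(\lambda+u)\,du,\qquad D_r(Z,\lambda)=\frac{\#\{p\in Z:|z_p(\lambda)|\le r\}}{2r}.$$

Let $V_d(Z)=\sum_Q(\#(Z\cap Q))^2$, where $Q$ runs over the dyadic squares of side $d$.

The next lemma is a discrete form of the projection estimate of Kaufman [12]. Similar comparisons of thin and thick strips are used in [7].

*Lemma 1:* For dyadic $r\le h$,

$$\int_{\mathcal L}\big(D_r(Z,\lambda)-D_h(Z,\lambda)\big)^2d\lambda\lesssim\sum_{d\text{ dyadic},\ r\le d\le h}\frac{V_d(Z)}d.$$

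*Proof:* See Appendix I.

We now fix the setting for Theorem 3. It suffices to treat large $N$, since the remaining values are covered by decreasing $c_1$. Let $\tau>0$ be a small absolute constant, and set

$$B=\lceil4\log_2\log_2N\rceil,\qquad K=2^B,\qquad\Lambda=2^{20}N.$$

Let $T$ be the least integer such that $\eta:=4^{-T}\le\tau/(NB)$. For large $N$ we have $K\ge T^4$ and $4\Lambda\eta\le1$. *Level* $\ell$ has length and thickness

$$X_\ell=2^\ell\sqrt\eta,\qquad Y_\ell=2^{-\ell}\sqrt\eta. \tag{5}$$

Thus $X_\ell Y_\ell=\eta$ and $X_T=1$. Each arm of the hyperbolic region is covered by rectangles of these shapes.

We organize $P$ using the stopping rule of Calderón and Zygmund [4] and dyadic Hausdorff content, see [15]. Write $d(Q)$ for the side of a square. A dyadic square $Q$ is *dense* if $\#(P\cap Q)\ge\Lambda d(Q)^2$. The maximal dense squares are called *clusters*. They are disjoint, cover $P$, and have total area at most $2^{-20}$. Their sides exceed $(4\Lambda)^{-1/2}\ge Y_0$.

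*Lemma 2:* For each $\ell>B$, the set $P$ has a cover by disjoint dyadic squares of side at least $Y_\ell$, each contained in a cluster and labeled *isolated* or *exceptional*, with the following properties.

(i) Let $v_\ell$ be the sum of $d(Q)/Y_\ell$ over the exceptional squares. Then $\sum_{\ell>B}v_\ell\le2(B+1)N$.

(ii) Each isolated square has side $Y_\ell$ and meets $P$. Let $Z_\ell$ consist of one point of $P$ from each isolated square. Then every dyadic square of side $d$ contains at most $1+d/(KY_\ell)+\Lambda d^2$ points of $Z_\ell$.

*Proof:* See Appendix II.

The bound in (i) is a total over all levels. An arbitrary set may be very irregular at some levels, but not at many of them.

## IV. A Randomized Algorithm for Finding an Empty Region

We construct the two lines of Theorem 3 separately. Each line is moved away from the points in a sequence of smaller and smaller steps. These moves bias its distribution, and the points relevant to later steps could be located exactly where the bias accumulates. A small random rotation after each move prevents this.

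Let $P_\ell$ be the set of points whose cluster has side at most $X_\ell$. For $a\in[0,1)$, let $I^*_\ell(a)$ be the dyadic interval of length $X_\ell$ containing $a$, together with its two neighbors.

*Block* $j\ge0$ consists of the levels $\ell\le T$ with $jB\le\ell<(j+1)B$. The last nonempty block is $j_*=\lfloor T/B\rfloor$. Put

$$r_j=K^{-j}\sqrt\eta,\qquad\xi_j=K^j\sqrt\eta,\qquad\varphi_j=\frac{r_{j+2}}{2\xi_{j+2}}=\tfrac12K^{-2j-4}.$$

Let $c_j(a)$ be the left endpoint of the dyadic interval of length $\xi_j$ containing $a$.

Define $f_j(a,\lambda)=1$ if there are a level $\ell$ in block $j$ and a point $p\in P_\ell$ such that

$$x_p\in I^*_\ell(a)\quad\text{and}\quad|z_p(\lambda)|\le3Y_\ell.$$

Otherwise let $f_j(a,\lambda)=0$. Define $f_j^+$ in the same way, with $4Y_\ell$ in place of $3Y_\ell$.

### A. Randomized Algorithm

(i) Draw $a$ uniformly from $[0,1)$. Independently, draw $\lambda_1$ uniformly from $[0.4,0.5]\times[0,0.1]$. Perform steps (ii)–(iv) for $j=1,\dots,j_*$.

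(ii) Let $A_j$ be the set of $u\in[-r_j,r_j]$ such that

$$f_j(a,\lambda_j+u)=0\quad\text{and}\quad U_{r_{j+1}}f^+_{j+1}(a,\lambda_j+u)\le\tfrac14.$$

(iii) If $A_j$ has measure at least $r_j$, draw $u$ uniformly from $A_j$. Otherwise draw $u$ uniformly from $[-r_j,r_j]$.

(iv) Draw $v$ independently and uniformly from $[-\varphi_j,\varphi_j]$, and set

$$\lambda_{j+1}(x)=\lambda_j(x)+u+v\,(x-c_j(a)).$$

(v) Return $\lambda_*=\lambda_{j_*+1}$.

Summing geometric series shows that, in every run, the slope changes by at most $1/K$ and

$$|\lambda_*(x)-\lambda_1(x)|\le\frac4K\max\{\sqrt\eta,|x-a|\}. \tag{6}$$

### B. Analysis of the Algorithm

*Definition 3 (Congested Set):* For $1\le j\le j_*$, let

$$\mathcal C_j=\{(a,\lambda)\in[0,1)\times\mathcal L:\ U_{2r_j}f^+_{j+1}(a,\lambda)>1/32\}.$$

A run is *successful* if $f_0(a,\lambda_1)=0$, $U_{r_1}f_1(a,\lambda_1)\le1/4$, and $(a,\lambda_j)\notin\mathcal C_j$ for all $1\le j\le j_*$.

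*Property 1:* In a successful run,

$$|z_p(\lambda_*)|>Y_\ell\quad\text{whenever }0\le\ell\le T,\ p\in P_\ell,\ |x_p-a|\le X_\ell. \tag{7}$$

*Proof:* If $x_p\in I_\ell^*(a)$ for a level $\ell$ in a block of index at most $j+1$, then $|x_p-c_j(a)|\le2\xi_{j+2}$. The rotation at step $j$ therefore changes $z_p$ by at most $r_{j+2}$.

We show by induction that $U_{r_j}f_j(a,\lambda_j)\le1/4$ and that step $j$ draws $u$ from $A_j$. Suppose that the inequality holds at step $j$. Since $(a,\lambda_j)\notin\mathcal C_j$,

$$U_{r_j}U_{r_{j+1}}f^+_{j+1}(a,\lambda_j)\le2U_{2r_j}f^+_{j+1}(a,\lambda_j)\le\tfrac1{16}.$$

By the Markov inequality, each of the two conditions defining $A_j$ excludes at most a quarter of $[-r_j,r_j]$. Hence $u\in A_j$. The bound on the rotation gives

$$f_{j+1}(a,\lambda_{j+1}+u')\le f^+_{j+1}(a,\lambda_j+u+u')\quad\text{for all }u'.$$

Averaging over $|u'|\le r_{j+1}$ completes the induction.

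Now take $\ell$ and $p$ as in (7), with $\ell$ in block $j$. We have $|z_p|>3Y_\ell$ after the shift of step $j$, or initially if $j=0$. The remaining moves change $z_p$ by at most

$$\sum_{i>j}r_i+\sum_{i\ge j}r_{i+2}\le4r_{j+1}\le2Y_\ell. \qquad ■$$

The next two lemmas show that the congested sets are small and that the algorithm does not favor them.

*Lemma 3:* If $\tau$ is small enough, then $\sum_j\operatorname{meas}(\mathcal C_j)\lesssim\tau+T^{-1/2}$.

*Lemma 4:* For large $N$ and $1\le j\le j_*$,

$$\Pr\{(a,\lambda_j)\in\mathcal C_j\}\lesssim\operatorname{meas}(\mathcal C_j)+T/K.$$

*Proof:* See Appendices III and IV.

*Proof of Theorem 3:* The integral of each $f_j$ over $[0,1)\times\mathcal L$ is $\lesssim NB\eta\le\tau$. The two initial conditions for success therefore fail with probability $\lesssim\tau$. By Lemmas 3 and 4, a run is unsuccessful with probability $\lesssim\tau+T^{-1/2}$. Fix $\tau$ so that this probability is at most $1/100$ for large $N$.

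Draw two lines $y=s+tx$ and $x=s'+t'y$, with $(s,t)$ and $(s',t')$ independent and uniform on $[0.4,0.5]\times[0,0.1]$. Let $(a,b)$ be their intersection. Since $a=(s'+t's)/(1-tt')$, the conditional density of $a$ given the first line is at most $10$. Run the algorithm from this $a$ and the first line. The run is unsuccessful with probability at most $1/10$. The same holds for $b$ and the second line, with the coordinates exchanged.

The point $(a,b)$ has density at most $100$. It lies in the concentric ninefold dilate of some cluster with probability at most $8100\cdot2^{-20}<1/100$. We fix an outcome in which this does not happen and both runs are successful.

We claim that the inequality in (7) also holds for $p\notin P_\ell$. Such a point is at distance greater than $4X_\ell$ from $(a,b)$. If $|x_p-a|\le X_\ell$, then $|y_p-b|>4X_\ell$, and (6) gives $|z_p(\lambda_*)|\ge2X_\ell>Y_\ell$.

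The two returned lines define an admissible pair $L_1,L_2$. Given $p\in P$, put

$$\Delta=\max\{\sqrt\eta,|x_p-a|,|y_p-b|\}.$$

Using the least applicable level for each line, we obtain $|L_1(p)|,|L_2(p)|\ge\eta/(2\Delta)$. If $\Delta=\sqrt\eta$, their product is at least $\eta/4$.

Otherwise, suppose by symmetry that $\Delta=|x_p-a|$. The residual of $p$ for the initial second line has absolute value at least $0.9\Delta$, so $|L_2(p)|\ge\Delta/2$ by (6). The product is again at least $\eta/4$. Since $\eta>\tau/(4NB)$, the theorem follows. ■

*Remark 1:* The blocks contain order $\ln\ln N$ levels, so that the errors can be summed over all $T$ levels. A typical block must also obstruct only a small fraction of the shifts. These two requirements produce the double logarithm.

## V. The Exact Order for Spread Sets

For spread sets we can use a local lemma instead of summing over the levels. This requires a notion of regularity that is inherited by most thin strips. Let $R=[-1,1]\times[-3,3]$.

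*Definition 4 (Regular Set):* A finite set $Z\subset R$ is *$M$-regular* if the following two conditions hold.

(R1) Every convex set $C\subseteq R$ contains at most $M(\operatorname{area}(C)+M^{-1/10})$ points of $Z$.

(R2) For every $r\le M^{-1/20}$, at most $M^2r^{3/2}$ ordered pairs of distinct points of $Z$ are at distance at most $r$.

The magnification of $Z$ along a line $\lambda$ is $Z[\lambda,\beta]=R\cap\{(x_p,z_p(\lambda)/\beta):p\in Z\}$.

*Lemma 5:* Let $M_1$ be a sufficiently large power of two, let $M\ge M_1^{80}$ be a power of two, and put $\beta=M_1/M$. Let $Z$ be $M$-regular. For all $\lambda\in[0,1]^2$ outside a set of measure at most $M_1^{-1/50}$, the set $Z[\lambda',\beta]$ is $M_1$-regular for every $\lambda'$ within distance $\beta$ of $\lambda$.

*Proof:* See Appendix V.

We also use a sequential local lemma in the form introduced by Peres and Schlag [19].

*Lemma 6:* Let $(\mathcal F_i)$ be a filtration that is trivial for $i\le1$, and let $\chi\in(0,1)$. Consider finitely many events. Suppose that each event $E$ has a time $i\ge2$, a depth $n_E\ge1$ and a bound $\pi_E$ such that

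$$E\in\mathcal F_i,\qquad\Pr(E\mid\mathcal F_{i-n_E})\le\pi_E.$$

If the events of each time satisfy $\sum_E\pi_E\chi^{-n_E}\le1-\chi$, then with positive probability no event occurs.

*Proof:* Let $G_i$ be the event that none of those with time at most $i$ occurs. We show by induction that $\Pr(G_i)\ge\chi\Pr(G_{i-1})$. Summing over the events of time $i$ gives

$$\Pr(G_{i-1}\setminus G_i)\le\sum_E\pi_E\Pr(G_{i-n_E})\le\Pr(G_{i-1})\sum_E\pi_E\chi^{-n_E},$$

which completes the induction. ■

*Proof of Theorem 4:* Increasing $N$ preserves the assumption, so we may take $N=4^T$ with $T$ large. We use (5) with $\eta=1/N$. Color the dyadic squares of side $\sqrt\eta$ by the parities of their indices, and number the points in each square. This splits $P$ into at most $4m$ *classes*, in each of which the points are at distance at least $\sqrt\eta$ from one another.

*Cells and pictures.* Given a center $(a,b)\in[0.4,0.6]^2$, consider the line

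$$y=b+s+t(x-a),\qquad(s,t)\text{ uniform on }[0,Y_1)\times[0,1/4).$$

For $i\ge1$, let $\mathcal F_i$ be generated by the dyadic cells of size $Y_i\times4^{-i}$ in $(s,t)$.

For $0\le u<\ell\le T$, an *$(\ell,u)$-box* is a dyadic rectangle of size $2^uY_\ell\times2^u4^{-\ell}$. Such a box belongs to $\mathcal F_\ell$, and every cell of $\mathcal F_{\ell-u}$ is a union of these boxes. Let $\lambda_0$ be the line at the lower left corner of a box. For a fixed class, the *picture* of the box is

$$R\cap\left\{\left(\frac{x_p-a}{X_\ell},\frac{z_p(\lambda_0)}{2^uY_\ell}\right):p\text{ in the class}\right\}.$$

In these coordinates the lines of the box fill $[0,1)^2$. The picture of an $(\ell,u')$-box inside it is the magnification along the corner of the smaller box, with $\beta=2^{u'-u}$, provided that $\beta\le1/3$.

*Irregular pictures.* Let $u_k=80^ku_0$, where $u_0$ is a large integer depending on $m$. For $\ell>u_1$, let $k(\ell)$ be the largest $k$ such that $u_{k+1}<\ell$. For $k\le k(\ell)$, let $\mathcal I(\ell,k)$ be the event that the picture of the $(\ell,u_k)$-box containing the line is not $2^{u_k}$-regular. For $k<k(\ell)$, Lemma 5 gives

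$$\Pr\big(\mathcal I(\ell,k)\setminus\mathcal I(\ell,k+1)\mid\mathcal F_{\ell-u_{k+1}}\big)\le2^{-u_k/50}. \tag{8}$$

To treat $k=k(\ell)$, draw the center uniformly. Fix $a$ and a multiple $b_0$ of $X_\ell$. In the coordinates $((x-a)/X_\ell,(y-b_0)/X_\ell)$, the points of a class are $2^{-\ell}$-separated. By a packing argument, those in $R$ form a $4^\ell$-regular set.

Apply Lemma 5 to this set, with $M=4^\ell$ and $M_1=2^{u_k}$, for each $b_0\in[0,1)$. Since $(b+s,t)$ has density at most $20$, the probability of $\mathcal I(\ell,k)$, averaged over the center, is at most $20\cdot2^{-u_k/50}$.

At most $u_{k+2}$ levels have $k(\ell)=k$. Take $u_0$ so large that $160m\sum_ku_{k+2}2^{-u_k/100}<1$. By the Markov inequality, some center satisfies

$$\Pr\big(\mathcal I(\ell,k(\ell))\big)\le2^{-u_{k(\ell)}/100} \tag{9}$$

for all levels $u_1<\ell\le T$, all classes, and both orders of the coordinates. Fix such a center. Every event in (8) and (9) can be assigned time $\ell$, depth $u_{k+2}$ and bound $2^{-u_k/100}$.

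*Close points.* Let $n$ be a large integer. For each class and $1\le\ell\le T$, let $\mathcal H(\ell)$ be the event that both of the following hold:

- either $\ell\le u_1$, or $\mathcal I(\ell,0)$ does not occur;
- the cell of $\mathcal F_{\ell+n}$ contains a line with $|z_p|\le2^{-n}Y_\ell$, for some $p$ in the class with $|x_p-a|\le X_\ell$.

Given a cell of $\mathcal F_\ell$ on which the first condition holds, only $O(2^{u_1})$ points can cause the second. This follows from separation if $\ell\le u_1$, and from (R1) otherwise. If $p$ causes it, the random line itself has $|z_p|\le3\cdot2^{-n}Y_\ell$, which has conditional probability at most $6\cdot2^{-n}$. Thus $\mathcal H(\ell)$ has time $\ell+n$, depth $n$ and bound $O(2^{u_1-n})$.

*Conclusion.* Set $\chi=2^{-1/(200\cdot80^2)}$. At every time, the sum in Lemma 6 is

$$\lesssim m\sum_k2^{-u_k/200}+m\,2^{u_1}(2\chi)^{-n}.$$

It is at most $1-\chi$ if first $u_0$ and then $n$ are large enough, depending only on $m$. Hence some line avoids all these events.

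By downward induction on $k$, this line avoids every $\mathcal I(\ell,k)$. It therefore satisfies $|z_p|>2^{-n}Y_\ell$ whenever $|x_p-a|\le X_\ell$ and $1\le\ell\le T$. Exchanging the coordinates gives a second line, and the resulting pair is admissible.

For $p\in P$, put $\Delta=\max\{2\sqrt\eta,|x_p-a|,|y_p-b|\}$. Both $|L_1(p)|$ and $|L_2(p)|$ are at least $2^{-n}\eta/(2\Delta)$. If $\Delta>2\sqrt\eta$, one of them is also at least $\Delta-\Delta/4-Y_1\ge\Delta/2$. In either case their product is at least $4^{-n}\eta/16$. ■

## VI. Application Example

The logarithm can be necessary even for linear constraints, if every feasible design is required to be reliable. Consider the first-order plant

$$\dot x=u,\qquad y=\phi(w)x,$$

where $w$ is uniform on $[0,1]^2$ and $\phi(w)\in\mathbb R^{15}$ lists the monomials of degree at most four. The output feedback $u=-\theta^Ty$ is stabilizing if and only if $\theta^T\phi(w)>0$. Robustly stabilizing gains exist.

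*Corollary 1:* For any $N\ge16$ scenarios, some gain stabilizes all the scenario plants and gives an unstable loop with probability at least $c\ln N/(N\ln\ln N)$, where $c>0$ is absolute.

*Proof:* Take the pair given by Theorem 3, and let $\gamma=c_1/(2N\ln\ln N)$. Choose $\theta$ so that $\theta^T\phi=(L_1L_2)^2-\gamma^2$, and apply (4). ■

In contrast, the unique optimum of a convex scenario program in fixed dimension has violation probability $O(1/N)$ under random sampling, at fixed confidence [1], [5]. The gap between feasibility and optimization therefore persists under every choice of scenarios.

## VII. Conclusion

We have shown that the logarithm in the sample size bound for polynomial constraints is not an artifact of random sampling. For the problems $\mathcal P_q$, which have two uniformly distributed parameters, independent scenarios are optimal within a factor $O(\ln\ln(1/\epsilon))$. Among $m$-spread sets with $m$ fixed, no improvement beyond a constant factor is possible. By Example 1, two uncertain parameters are necessary for this effect.

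These are worst-case statements about scenario programs, and they do not exclude savings on other problems. We have not removed the double logarithm for arbitrary sets. Our empty regions are not convex, so the Danzer–Rogers problem itself is not settled here.

## Appendix I: Proof of Lemma 1

Let $F(\nu)=\sum_{p\in Z}e^{-\mathrm i\nu\cdot p}$. Convolve the counting measure of $Z$ with the uniform probability density on $[-d/2,d/2]^2$. The result has squared $L^2$ norm $\lesssim V_d/d^2$. The Fourier transform of this density is bounded below on $|\nu|\le1/d$, so the Plancherel theorem gives

$$\int_{|\nu|\le1/d}|F|^2\lesssim V_d/d^2. \tag{10}$$

The Fourier transform of $D_r$ with respect to $s$ is $F(-t\omega,\omega)\operatorname{sinc}(r\omega)$, where $\operatorname{sinc}z=(\sin z)/z$. Substitute $\nu=(-t\omega,\omega)$, so that $|\nu|=|\omega|$ and $d\nu=|\omega|\,dt\,d\omega$. The integral in the lemma is then

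$$\lesssim\int\frac{|F(\nu)|^2}{|\nu|}\min\{(h|\nu|)^4,\ 1,\ (r|\nu|)^{-2}\}\,d\nu.$$

By (10), the shell $1/(2d)<|\nu|\le1/d$ contributes $\lesssim\min\{(h/d)^4,1,(d/r)^2\}\,V_d/d$. We have $V_d\le V_r$ for $d<r$, and $V_d\le(d/h)^2V_h$ for $d>h$. These two ranges therefore contribute $\lesssim V_r/r$ and $\lesssim V_h/h$, respectively. ■

## Appendix II: Proof of Lemma 2

Consider a dyadic square $Q$ contained in a cluster, with $d(Q)\ge Y_\ell$ and $\ell\ge0$. Let $H_\ell(Q)$ be the least total side length of a cover of $P\cap Q$ by dyadic subsquares of side at least $Y_\ell$. Replacing the smallest squares by their parents shows that

$$H_{\ell+1}(Q)\le H_\ell(Q)\le2H_{\ell+1}(Q). \tag{11}$$

Call $Q$ *$\ell$-saturated* if $H_\ell(Q)=d(Q)$. If $Q$ is not saturated, then either it is an empty square of side $Y_\ell$, or $H_\ell(Q)$ is the sum of the values for its four children. By induction, the maximal $\ell$-saturated subsquares of $Q$ have total side length $H_\ell(Q)$.

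Let $\mathcal Q_\ell$ be the family of all maximal $\ell$-saturated squares. It covers $P$, because every occupied square of side $Y_\ell$ is saturated. It is an optimal cover in each cluster, so

$$n_\ell:=\sum_{Q\in\mathcal Q_\ell}d(Q)/Y_\ell\le N.$$

Let $\ell>B$. Every $Q\in\mathcal Q_\ell$ lies in a member of $\mathcal Q_{\ell-B}$. Indeed, if $d(Q)\ge Y_{\ell-B}$, then $Q$ is $(\ell-B)$-saturated by (11). Otherwise its ancestor of side $Y_{\ell-B}$ is occupied, and hence saturated.

For $Q'\in\mathcal Q_{\ell-B}$, define the positive integer

$$\mu(Q')=\sum_{Q\in\mathcal Q_\ell,\ Q\subseteq Q'}\frac{d(Q)}{Y_\ell}\ \ge\ \frac{H_\ell(Q')}{Y_\ell}\ \ge\ \frac{d(Q')}{Y_{\ell-B}}.$$

The last inequality follows from (11). Label $Q\subseteq Q'$ isolated if $\mu(Q')=1$, and exceptional otherwise. In the isolated case, $d(Q)=Y_\ell$, $d(Q')=KY_\ell$, and $Q$ is the only member of $\mathcal Q_\ell$ in $Q'$.

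To prove (i), replace each member of $\mathcal Q_{\ell-B}$ of side $Y_{\ell-B}$ by its parent, and keep the others. This is a permitted cover at level $\ell-B-1$. In units of $Y_{\ell-B-1}$, the square coming from $Q'$ has side at most $\max\{1,\mu(Q')/2\}$. Hence

$$n_{\ell-B-1}\le n_\ell-v_\ell/2.$$

Summing over $\ell$ and telescoping proves (i).

To prove (ii), let $Q$ be a dyadic square of side $d$. If $Q$ is not contained in a cluster, it is not dense and has fewer than $\Lambda d^2$ points.

Suppose that $Q$ lies in a cluster and contains at least two points of $Z_\ell$. These points belong to distinct members of $\mathcal Q_{\ell-B}$, each of side $KY_\ell$. All these members are maximal $(\ell-B)$-saturated subsquares of $Q$. Their total side length is at most $H_{\ell-B}(Q)\le d$, so there are at most $d/(KY_\ell)$ of them. ■

## Appendix III: Proof of Lemma 3

Fix $j\ge1$ and a level $\ell$ in block $j+1$. Put $r=4r_j$ and $h=X_\ell/K$. Then $\ell\ge2B$ and $4KY_\ell\le r\le h$. We divide the points of $P_\ell$ into three types and bound their contributions to $f^+_{j+1}$.

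*Points whose cluster has side greater than $h$.* A point is of this type for at most $B$ levels. At each level it obstructs a set of pairs $(a,\lambda)\in[0,1)\times\mathcal L$ of measure $\lesssim X_\ell Y_\ell=\eta$. The total over all points and levels is $\lesssim\eta NB\le\tau$.

*Points in exceptional squares.* Such a square $Q$ satisfies $Y_\ell\le d(Q)\le X_\ell$, because it lies in the cluster of a point of $P_\ell$. Its points together obstruct a set of measure $\lesssim X_\ell d(Q)$. By Lemma 2(i), the total over all levels is $\lesssim\eta\sum_\ell v_\ell\lesssim\tau$.

*The remaining points.* Let $Z=Z(\ell,a)$ consist of the points of $Z_\ell$ whose cluster has side at most $h$ and whose abscissa is within $3X_\ell$ of $a$. Every remaining point with abscissa in $I^*_\ell(a)$ shares an isolated square with a point of $Z$. Their residuals differ by at most $2Y_\ell$.

Each point of $Z$ thus accounts for obstructed shifts of total length at most $12Y_\ell$. It affects the shifts in $[-2r_j,2r_j]$ only if $|z_p(\lambda)|\le r$. The contribution to $U_{2r_j}f^+_{j+1}(a,\lambda)$ is therefore at most $24Y_\ell D_r(Z,\lambda)$.

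We compare $D_r$ with $D_h$. A dyadic square of side $2h$ that meets $Z$ is not dense, so it has fewer than $4\Lambda h^2$ points. The part of the strip $|z|\le h$ with $|x-a|\le3X_\ell$ meets $O(K)$ squares of this size. Hence

$$Y_\ell D_h(Z,\lambda)\lesssim\Lambda\eta. \tag{12}$$

There are $O(T)$ dyadic numbers between $r$ and $h$. Lemmas 1 and 2(ii) give

$$\int_{\mathcal L}Y_\ell^2(D_r-D_h)^2\,d\lambda\lesssim Y_\ell^2\,\#Z\sum_{r\le d\le h}\left(\frac1d+\frac1{KY_\ell}+\Lambda d\right)\lesssim Y_\ell\,\#Z\,\frac TK.$$

Moreover, $\int_0^1Y_\ell\,\#Z\,da\le6\eta N\lesssim1$. Both strip densities vanish for $|s|>3$. By the Cauchy–Schwarz inequality,

$$\sum_\ell\int_0^1\!\!\int_{\mathcal L}Y_\ell|D_r-D_h|\,d\lambda\,da\lesssim T\sqrt{T/K}\le T^{-1/2}.$$

The operator $U_{2r_j}$ preserves integrals. Combining the three types and summing (12) over a block, we obtain

$$U_{2r_j}f^+_{j+1}\le C\Lambda\eta B+e_j,\qquad e_j\ge0,\qquad\sum_j\int e_j\lesssim\tau+T^{-1/2},$$

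with $C$ absolute. For small $\tau$, we have $C\Lambda\eta B\le2^{20}C\tau\le1/64$. Then $e_j>1/64$ on $\mathcal C_j$, and the Markov inequality completes the proof. ■

## Appendix IV: Proof of Lemma 4

Let $\rho_j^a$ be the conditional density of $\lambda_j$ given $a$. The initial density $\rho_1$ does not depend on $a$, and it satisfies $\|\rho_1\|_\infty=100$ and $\|\rho_1\|_2=10$. We have

$$\rho_{j+1}^a=\mathcal R_j^a\,\mathcal S_j^a\,\rho_j^a,$$

where $\mathcal S_j^a$ represents the shift and $\mathcal R_j^a$ represents the rotation. The shift has conditional density at most $1/r_j$, so

$$\mathcal S_j^a\rho\le2U_{r_j}\rho\quad\text{for every }\rho\ge0. \tag{13}$$

The operator $\mathcal R_j^a$ is convolution with a probability measure. In the Fourier variables $(\omega,\zeta)$ dual to $(s,t)$, its multiplier is $\operatorname{sinc}(\varphi_j(\zeta-c_j(a)\omega))$.

Call a dyadic subinterval of $[0,1)$ of length $\xi_j$ a *$j$-interval*. For such an interval $I$, define

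$$\rho_{j,I}=\operatorname*{avg}_{a\in I}\rho_j^a,\qquad\psi_{j,I}=\operatorname*{avg}_{a\in I}\,(\mathcal S_j^a\rho_j^a-\rho_j^a).$$

We prove by induction on $k$ that every $k$-interval $I$ satisfies

$$\rho_{k,I}\le2^7(m_I+e_I),\qquad0\le m_I\le100,\quad\|m_I\|_2\le10,\quad\|e_I\|_2\le CT/K, \tag{14}$$

for some functions $m_I,e_I$ and an absolute constant $C$. For large $N$, (14) implies $\|\rho_{k,I}\|_2\le2^{11}$. Only this last bound is used for the earlier indices.

*Properties of the bias.* Let $j<k$, and let $I'$ be a $j$-interval. By (13), $\|\psi_{j,I'}\|_2\lesssim1$. The shift preserves the slope and moves mass by at most $r_j$, so

$$\left|\int_{-\infty}^s\psi_{j,I'}(s',t)\,ds'\right|\le2r_j\,U_{r_j}\rho_{j,I'}(s,t).$$

Thus $\psi_{j,I'}$ is the $s$-derivative of a function with $L^2$ norm $\lesssim r_j$. It follows that

$$\big\|\hat\psi_{j,I'}\,\mathbf 1_{\{|\omega|\le1/(Kr_j)\}}\big\|_2\lesssim1/K. \tag{15}$$

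*Expansion of the density.* Put $i=\max\{1,k-7\}$. Applying (13) to the last steps gives $\rho_k^a\le2^7\mathcal G^a\rho_i^a$, where $\mathcal G^a$ is the product of the operators $\mathcal R_j^aU_{r_j}$ for $i\le j<k$. For the earlier steps we use the identity

$$\rho_i^a=\mathcal R^a_{i-1}\cdots\mathcal R^a_1\rho_1+\sum_{j<i}\mathcal R^a_{i-1}\cdots\mathcal R^a_j\,(\mathcal S_j^a\rho_j^a-\rho_j^a).$$

Apply $\mathcal G^a$ and average over $a\in I$. The first term is an average of convolutions of $\rho_1$ with probability measures. We take it as $m_I$.

In the term with index $j$, the operator $\mathcal G^a\mathcal R^a_{i-1}\cdots\mathcal R^a_j$ depends only on the $j$-interval $I'$ containing $a$. The Fourier transform of this term is therefore

$$\operatorname*{avg}_{I'\subset I}\mu_{I'}\hat\psi_{j,I'},\qquad|\mu_{I'}(\omega,\zeta)|\le|\operatorname{sinc}(\varphi_j(\zeta-c_{I'}\omega))|, \tag{16}$$

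where $c_{I'}$ is the left endpoint of $I'$. By (15), the part with $|\omega|\le1/(Kr_j)$ has norm $\lesssim1/K$.

Suppose now that $|\omega|>1/(Kr_j)$. The average in (16) contains $K^{k-j}\ge K^8$ intervals. The arguments of the sinc function form an arithmetic progression with step

$$\varphi_j\xi_j|\omega|\ge\tfrac12K^{-5}.$$

Since $\operatorname{sinc}^2z\le\min\{1,z^{-2}\}$, we get $\sum_{I'}|\mu_{I'}|^2\lesssim K^5$. The Cauchy–Schwarz inequality gives

$$\Big|\operatorname*{avg}_{I'}\mu_{I'}\hat\psi_{j,I'}\Big|^2\lesssim K^{-3}\operatorname*{avg}_{I'}|\hat\psi_{j,I'}|^2.$$

This part of (16) thus has norm $\lesssim K^{-3/2}$. Summing over at most $T$ indices $j$ proves (14).

Finally, the section of $\mathcal C_k$ at $a$ depends only on the $k$-interval containing $a$, and it lies in $[-3,3]\times[-1,1]$. Integrating (14) over this section and averaging over $I$ proves the lemma. ■

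## Appendix V: Proof of Lemma 5

Let $\lambda$ be uniform on $[0,1]^2$. Let $Z^+$ be the magnification along $\lambda$, taken in the larger rectangle $R^+=[-1,1]\times[-5,5]$.

If $\lambda'$ is within $\beta$ of $\lambda$, the two magnifications differ by a map $(x,y)\mapsto(x,y+b_1+b_2x)$ with $|b_1|,|b_2|\le1$. This map preserves area and convexity, takes $R$ into $R^+$, and changes distances by a factor at most two. It therefore suffices to prove the following two statements.

(a) Let $\sigma$ be dyadic with $M_1^{-1/8}/2<\sigma\le M_1^{-1/8}$. Every dyadic square of side $\sigma$ contains at most $M_1\sigma^2(1+\sigma)$ points of $Z^+$.

(b) For every dyadic $d\in[M_1^{-2},4M_1^{-1/20}]$, at most $M_1^2d^{3/2}/8$ ordered pairs of distinct points of $Z^+$ are at distance at most $d$.

Indeed, the squares of side $\sigma$ meeting a convex set $C\subseteq R^+$ have total area at most $\operatorname{area}(C)+O(\sigma)$. Hence (a) gives (R1) for large $M_1$. Taking $2r\le d<4r$ in (b) gives (R2) for $r\ge M_1^{-2}/2$. For smaller $r$, the case $d=M_1^{-2}$ shows that there are no such pairs.

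*Proof of (a).* Fix a dyadic square of side $\sigma$ that meets $R^+$. Let $Z'$ be the set of points of $Z$ whose abscissa lies in its horizontal projection. Put $r=\beta\sigma/2$. The number of points of $Z^+$ in the square is at most $2rD_r(Z',\lambda+u)$, where $u$ depends only on the square.

Choose a dyadic $h$ with $M^{-1/20}/2<h\le M^{-1/20}$. Condition (R1) gives $\#Z'\lesssim M\sigma$ and, for every line,

$$D_h(Z',\cdot)\le M(\sigma+M^{-1/20})\le M\sigma(1+\sigma/2).$$

By (R2), $V_d(Z')\lesssim M\sigma+M^2d^{3/2}$ for $d\le h$. Lemma 1 yields

$$\int_{\mathcal L}(D_r-D_h)^2\lesssim\frac{M\sigma}r+M^2h^{1/2}\lesssim\frac{M^2}{M_1}.$$

The square can violate (a) only if $D_r-D_h>M\sigma^2/2$. This has probability $\lesssim1/(M_1\sigma^4)$. There are $O(\sigma^{-2})$ squares, so (a) fails with probability $\lesssim M_1^{-1/4}$.

*Proof of (b).* Let $p,p'\in Z$ be at distance $\Delta>0$. Their images can lie in $R^+$ at distance at most $d$ only if

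$$\Delta\le2d,\qquad|z_p(\lambda)|\le5\beta,\qquad|y_p-y_{p'}-t(x_p-x_{p'})|\le d\beta.$$

The last condition has probability at most $4d\beta/\Delta$. This is trivial if $\Delta\le2d\beta$, and otherwise the condition forces $|x_p-x_{p'}|\ge\Delta/2$. Given $t$, the middle condition has probability at most $10\beta$.

Use (R2) for distances up to $M^{-1/20}$ and (R1) for larger distances. Summing over dyadic distances gives

$$\sum_{0<|p-p'|\le2d}\frac1{|p-p'|}\lesssim M^2(M^{-1/40}+d)\lesssim M^2d,$$

because $M^{-1/40}\le M_1^{-2}\le d$. The expected number of pairs in (b) is therefore $\lesssim M_1^2d^2$. By the Markov inequality and a sum over dyadic $d$, (b) fails with probability $\lesssim M_1^{-1/40}$.

For large $M_1$, the two failure probabilities add up to at most $M_1^{-1/50}$. ■
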